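# Minimax estimation of additive frontier functions with a growing number of moment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based frontier methods assume that one or two conditional moments of the efficiency are free of the inputs. Independence, the usual assumption in boundary regression, makes all of them free of the inputs. We determine the best attainable accuracy under every intermediate assumption. The frontier is additive, monotone and concave in a fixed number of inputs, with $s\ge2$ bounded derivatives. The efficiency $R$ has marginal tail $P(R>1-t)\asymp t^\alpha$ with $1\le\alpha<2$, and its first $k$ conditional moments are constant. Uniformly in $1\le k\le\infty$, the minimax sup-norm rate for the frontier is

$$\{\log n/(nk^{4-2\alpha})\}^{s/(2s+1)}\vee(\log n/n)^{s/(\alpha s+1)},$$

and one estimator attains it without knowing $k$. If $s\alpha(2-\alpha)\ge2$, which always holds for $\alpha=1$, the minimax rate for the mean efficiency is $(nk^{4-2\alpha})^{-s/(2s+1)}\vee n^{-1/2}$. For $\alpha=1$, therefore, root-$n$ estimation of the mean efficiency is possible exactly when the number of constant moments is at least of order $n^{1/(4s)}$.

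**Keywords:** Conditional moment restrictions; mean efficiency; minimax lower bound; nonparametric frontier; orthogonal polynomials

**AMS Subject Classification:** 62G05; 62G08; 62G20; 62C20

## 1. Introduction

A production frontier gives the largest output obtainable from given inputs. In the multiplicative model $Y=\rho(\mathbf X)R$, the output $Y$ falls short of the frontier $\rho(\mathbf X)$ by an unobserved efficiency $R\in[0,1]$. How well one can estimate $\rho$ and the mean efficiency $\mu_R=ER$ depends on the assumed relation between $R$ and the $d$ inputs $\mathbf X$.

Two kinds of assumptions are common. Boundary methods require enough nearly efficient units at every input level, often by taking $R$ independent of $\mathbf X$. See Härdle et al. (1995), Hall and Van Keilegom (2009) and Jirak et al. (2014). For independent errors with tail exponent $\alpha$ and a boundary of smoothness $s$, Selk et al. (2021) obtained the uniform rate $(\log n/n)^{s/(\alpha s+d)}$.

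Regression methods ask for less. Martins-Filho and Yao (2007) built their estimator on the constancy of the conditional mean and variance of $R$. Wang, Xue and Yang (2020) extended this model to additive frontiers with shape constraints. They combined the two moment restrictions with a tail condition on the *marginal* law of $R$ only, and stated the rate $n^{-s/(2s+1)}$ for both $\rho$ and $\mu_R$. This is polynomially slower than the one-input boundary rate for $\rho$, and than the parametric rate for $\mu_R$. Is the loss due to the method or to the model? If it is due to the model, how many further moment restrictions would remove it?

We answer both questions by finding minimax rates uniformly in the number $k$ of constant moments. Take $\alpha=1$, as Wang, Xue and Yang (2020) do, and an integer $s\ge2$. Under the assumptions in Appendix A, the results are as follows.

- For every fixed $k$, their rate for $\mu_R$ is the minimax rate. The minimax uniform rate for $\rho$ is larger by a logarithmic factor.
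- The parametric rate for $\mu_R$ is attainable if and only if $k\gtrsim n^{1/(4s)}$.
- The frontier can be estimated as well as under independence if and only if $k\gtrsim(n/\log n)^{s/(2s+2)}$.
- Below the respective thresholds, $k$ moments have the effect of multiplying the sample size by $k^2$.

The closest earlier work is on high-order moment estimators (Girard and Jacob 2008; Girard et al. 2014). Girard et al. (2014) assume a tail expansion at every input level. With powers of order $p$ and bandwidth $h$, they obtain the stochastic error $\{\log n/(np^{2-\alpha}h^d)\}^{1/2}$. We assume no conditional tail condition and prove matching lower bounds. Our frontier rate corresponds to one input and $p=k^2$, although no power above $k$ is used. This squaring comes from the classical behaviour of polynomials near an endpoint; see Newman and Rivlin (1976).

Growing sets of moment restrictions were used by Newey (1988) in regular regression, where they improve the variance but not the rate. Ben-Moshe and Genesove (2025) use the moment problem to bound mean inefficiency at the population level. We know of no earlier minimax result for frontiers with growing $k$.

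Section 2 sets up the model. Section 3 gives the estimators and the main theorems. Section 4 examines the lower bounds under additional regularity. The appendices contain the assumptions and proofs.

## 2. Additive Frontier Model with Moment Constraints

We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=\rho(\mathbf X)R,\qquad \rho(\mathbf x)=\rho_0+\rho_1(x_1)+\dots+\rho_d(x_d),\qquad \mathbf x\in[0,1]^d. \tag{2.1}$$

Fix integers $d\ge1$ and $s\ge2$, and real numbers $\alpha\in[1,2)$ and $A\ge4$. The frontier belongs to a class $\mathcal F$ of additive functions with nondecreasing concave components and $s$ derivatives bounded by $A$. The efficiency satisfies

$$A^{-1}t^\alpha\le P(R>1-t)\le At^\alpha,\qquad 0<t\le1, \tag{2.2}$$

$$E(R^j\mid\mathbf X)=E(R^j)\quad\text{for all integers }1\le j\le k. \tag{2.3}$$

The values of these moments are unknown. Let $\mathcal P_k$ be the resulting class of models, defined in full by (A1)–(A4) in Appendix A. The classes decrease in $k$. Since $R$ is bounded, $k=\infty$ means that $R$ and $\mathbf X$ are independent. The case $k=2$, $\alpha=1$ is the model of Wang, Xue and Yang (2020) with uniform constants, and their spline degree is $s-1$.

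Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $(d,s,\alpha,A)$. The same holds for the meaning of "large $n$". In particular, none of them depends on $k$.

## 3. Methodology and Theory

### 3.1. Proposed Method

As in Wang, Xue and Yang (2020), we first estimate a multiple of $\rho$ and then its scale. The multiple is defined through a polynomial that responds mainly to nearly efficient units. For an integer $m\ge1$, let $\epsilon=m^{-2}$, let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$S_m(t)=\frac{T_m(1+2\epsilon)-T_m(1-2t)}{t+\epsilon},\qquad Q_m(r)=\frac{\int_0^rS_m(1-v)^3\,dv}{\int_0^1S_m(1-v)^3\,dv}.$$

**Lemma 3.1:** *$Q_m$ is a polynomial of degree $3m-2$. Uniformly in $m\ge1$ and $r\in[0,1]$,*

$$Q_m'(r)\asymp\epsilon^2(1-r+\epsilon)^{-3},\qquad Q_m(r)\asymp r\epsilon^2(1-r+\epsilon)^{-2}.$$

**Lemma 3.2:** *There are constants $\tau_0,\underline u\in(0,1)$ such that, under (2.2), the equation $EQ_m(uR)=\tau:=\tau_0\epsilon^\alpha$ has a unique solution $u^*\in[0,1]$. It satisfies $u^*\ge\underline u$ and $\epsilon/2\le1-u^*\le C\epsilon$.*

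For $y\ge0$ and real $v$, define the score

$$\psi(y,v)=\begin{cases}Q_m(y/v)-\tau,&v>y,\\ 1-\tau,&v\le y.\end{cases}$$

It is nonincreasing in $v$. If $3m-2\le k$, then (2.3) shows that $g^*=\rho/u^*$ satisfies $E\{\psi(Y,g^*(\mathbf X))\mid\mathbf X\}=0$. For $m=1$ we have $Q_1(r)=r$, and $g^*$ is a known multiple of the regression function.

For $\lambda\in\{1,\log n\}$, set

$$\delta=\delta_{m,\lambda}=\{\lambda/(nm^{4-2\alpha})\}^{s/(2s+1)},\qquad N=\lceil\delta^{-1/s}\rceil.$$

Call $(m,\lambda)$ *admissible* if $\lambda\epsilon^2/\delta^2\ge K\log n$, where $K\ge1$ is a large constant fixed in Lemma B.4. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$, and write $\mathbb P_1,\mathbb P_2,\mathbb P_3$ for their averages. All nets below are finite subsets of the class they cover, in the supremum norm. Ties are broken by a fixed ordering.

**Step 1 (pilot).** Let $\mathcal G=\{\varrho/u:\varrho\in\mathcal F,\ \underline u\le u\le1\}$ and $D=A/\underline u$. A ball of $C^s[0,1]$ has $\delta$-entropy at most $C\delta^{-1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence $\mathcal G$ has a $\delta$-net $\mathcal G_\delta$ with $\log|\mathcal G_\delta|\le CN$. Let $\mathcal B$ consist of the sets $\{g>g'\}$ with $g,g'\in\mathcal G_\delta$, and their complements. Following the idea of Yatracos (1985), define

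$$\tilde g=\arg\min_{g\in\mathcal G_\delta}\max_{B\in\mathcal B}\big|\mathbb P_1\{1_B(\mathbf X)\psi(Y,g(\mathbf X))\}\big|.$$

**Step 2 (one-step backfitting).** Partition $[0,1]$ into $N$ equal cells. Divide each cell $J$ into $2s-1$ equal intervals, and let $I_1,\dots,I_s$ be the odd-numbered ones. Take a $\delta$-net of the polynomials of degree less than $s$ that are bounded by $3D$ on $J$. For each $l$, let $\hat h_l$ on $J$ be the member $h$ of this net that minimizes

$$\max_{i\le s}\big|\mathbb P_2\{1(X_l\in I_i)\,\psi(Y,\tilde g(\mathbf X)+h(X_l))\}\big|. \tag{3.1}$$

Let $\hat g(\mathbf x)$ be $\tilde g(\mathbf x)+\sum_l\hat h_l(x_l)$, truncated to $[A^{-1},D]$.

**Step 3 (scale).** Let $M=\lceil n'\delta^\alpha\rceil$, and let $\hat u$ be the $M$-th largest ratio $Y_i/\hat g(\mathbf X_i)$ in the third subsample. Put

$$\hat\rho_{m,\lambda}=\hat u\hat g,\qquad \hat\mu_{m}=\frac{\mathbb P_3Y}{A^{-1}\vee\mathbb P_3\hat\rho_{m,1}(\mathbf X)}.$$

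An intermediate order statistic can be controlled by the pointwise error of $\hat g$. This is what keeps logarithms out of the rate for $\mu_R$.

Finally, we select $m$ by the method of Lepski (1991) and impose the shape constraints at the same time. Let $m_n$ be the largest $m$ with $(m,\log n)$ admissible, and let $C_0$ be the constant in (B9). Find the largest $m\in\{0,\dots,m_n\}$ for which some member $\varrho$ of a fixed $n^{-1}$-net of $\mathcal F$ satisfies

$$\|\varrho-\hat\rho_{j,\log n}\|_\infty\le(C_0+1)\delta_{j,\log n}\quad\text{for all }1\le j\le m. \tag{3.2}$$

Let $\hat\rho$ be such a member. It is additive, monotone and concave, and does not depend on $k$.

These estimators are meant to establish attainability. They use $(s,\alpha,A)$ and exhaustive searches, and we make no claim of computational efficiency.

### 3.2. Asymptotic Properties

Define

$$r_{n,k}=\Big(\frac{\log n}{nk^{4-2\alpha}}\Big)^{\frac s{2s+1}}\vee\Big(\frac{\log n}n\Big)^{\frac s{\alpha s+1}},\qquad w_{n,k}=\Big(\frac1{nk^{4-2\alpha}}\Big)^{\frac s{2s+1}}\vee\frac1{\sqrt n}.$$

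The two terms of $r_{n,k}$ are equal at $k=k_n$, and those of $w_{n,k}$ at $k=k_n'$, where

$$k_n=(n/\log n)^{s/(2\alpha s+2)},\qquad k_n'=n^{1/\{4s(2-\alpha)\}}.$$

The infima below range over all estimators, including those that know $k$.

**Theorem 3.1:** *Under (A1)–(A4), for large $n$ and all $1\le k\le\infty$,*

$$\sup_{\mathcal P_k}E\|\hat\rho-\rho\|_\infty\le Cr_{n,k},\qquad \inf_{\check\rho}\sup_{\mathcal P_k}P\big(\|\check\rho-\rho\|_\infty\ge cr_{n,k}\big)\ge c.$$

**Theorem 3.2:** *Assume (A1)–(A4) and $s\alpha(2-\alpha)\ge2$. For large $n$, all $1\le k\le\infty$ and $m=\lfloor\{(k\wedge k_n')+2\}/3\rfloor$,*

$$\sup_{\mathcal P_k}E|\hat\mu_m-\mu_R|\le Cw_{n,k},\qquad \inf_{\check\mu}\sup_{\mathcal P_k}P\big(|\check\mu-\mu_R|\ge cw_{n,k}\big)\ge c.$$

For example, take $\alpha=1$ and $s=2$. The rate $n^{-1/2}$ for $\mu_R$ then needs of order $n^{1/8}$ moments. The rate $(\log n/n)^{2/3}$ for $\rho$ needs of order $(n/\log n)^{1/3}$ moments.

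At $k=2$ and $\alpha=1$, Theorem 3.2 shows that no estimator improves, in the minimax sense, on the rate $n^{-s/(2s+1)}$ stated for $\mu_R$ by Wang, Xue and Yang (2020). Theorem 3.1 shows that their sup-norm bound of the same order for $\rho$ cannot hold uniformly over $\mathcal P_2$. A factor $(\log n)^{s/(2s+1)}$ is unavoidable.

The lower bounds rest on the next lemma. It reproduces the first $k$ moments of a rescaled efficiency without moving the support. Let $U$ have density $f_\alpha(r)=\alpha(1-r)^{\alpha-1}$ on $[0,1]$.

**Lemma 3.3:** *Let $1\le k<\infty$. There is a real polynomial $q_u(r)$ in $(u,r)$, with $q_1\equiv1$, such that $E\{h(U)q_u(U)\}=Eh(uU)$ for every polynomial $h$ of degree at most $k$. For complex $u$ with $|u-1|\le k^{-2}$,*

$$\sup_{[0,1]}|q_u-1|\le Ck^2|u-1|,\qquad E|q_u(U)-1|^2\le Ck^{4-2\alpha}|u-1|^2.$$

*Moreover, for each finite measure $\nu$ on $[0,1]$ there is a polynomial $p_\nu$ with $E\{h(U)p_\nu(U)\}=\int h\,d\nu$ for the same $h$, and $\sup_{[0,1]}|p_\nu|\le Ck^{2\alpha}\nu([0,1])$.*

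## 4. Extensions

The least favourable models have two features that one might wish to exclude.

**Extension 1: Attainable frontiers.** In some of these models the conditional support of $R$ stops short of one at some inputs. All lower bounds in this paper remain valid if that support must be $[0,1]$ at every input, so that $\rho$ is exactly the boundary of the support.

To see this, in each model used in the proofs replace $R$ by an independent copy of $U$ with probability $n^{-2}$. This preserves (2.2), (2.3) and the density bound introduced below. It changes the law of the sample by at most $1/n$ in total variation, and multiplies differences of mean efficiencies by $1-n^{-2}$.

**Extension 2: Bounded conditional densities.** The proof of Theorem 3.2 places the most efficient units in a narrow range of inputs. Let $\mathcal P_k^b\subset\mathcal P_k$ consist of the models in which $R$ has a conditional density bounded by $A$. This prevents such concentration.

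**Theorem 4.1:** *Under (A1)–(A4), for large $n$ and $1\le k\le k_n$,*

$$\inf_{\check\mu}\sup_{\mathcal P_k^b}P\Big(|\check\mu-\mu_R|\ge c\Big\{\frac{r_{n,k}}{\log^2n}\vee n^{-1/2}\Big\}\Big)\ge c.$$

*For every $k$, the estimator $\mathbb P_3Y/\mathbb P_3\hat\rho(\mathbf X)$, which does not use $k$, has mean absolute error at most $C(r_{n,k}\vee n^{-1/2})$ over $\mathcal P_k$.*

Bounded densities therefore change the rate and the threshold in Theorem 3.2 by at most logarithmic factors. Theorem 4.1 does not need $s\alpha(2-\alpha)\ge2$. We do not determine the exact logarithmic factor over $\mathcal P_k^b$. When $s\alpha(2-\alpha)<2$, we claim the rate for $\mu_R$ only up to logarithms and only for $k\le k_n$.

## Appendix A. Assumptions

The integers $d\ge1$, $s\ge2$ and the numbers $\alpha\in[1,2)$, $A\ge4$ are fixed. The class $\mathcal P_k$ consists of all models (2.1) with the following properties.

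(A1) The pairs $(\mathbf X_i,R_i)$ are i.i.d., and $\mathbf X$ has a density on $[0,1]^d$ with values in $[A^{-1},A]$.

(A2) $R$ takes values in $[0,1]$, and its marginal law satisfies (2.2).

(A3) $\rho\in\mathcal F$. That is, $\rho$ is additive, $A^{-1}\le\rho\le A$, and each $\rho_l\in C^s[0,1]$ is nondecreasing and concave with $\|\rho_l^{(j)}\|_\infty\le A$ for $1\le j\le s$.

(A4) The moment restrictions (2.3) hold.

We use a version of the conditional law of $R$ for which (2.3) holds at every $\mathbf x$.

## Appendix B. Lemmas and Proofs

**Proof of Lemma 3.1.** The numerator of $S_m$ vanishes at $t=-\epsilon$, so $S_m$ is a polynomial of degree $m-1$. Convexity of $T_m$ on $[1,\infty)$ and $T_m'(1)=m^2$ give $T_m(1+2\epsilon)\ge3$. Since $1+2\epsilon\le\cosh(2/m)$, we also have $T_m(1+2\epsilon)\le\cosh2<4$. Thus $2\le(t+\epsilon)S_m(t)\le5$ on $[0,1]$. Both estimates now follow from

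$$\int_0^r(1-v+\epsilon)^{-3}dv=\frac{r(2+2\epsilon-r)}{2(1+\epsilon)^2(1-r+\epsilon)^2}\asymp\frac r{(1-r+\epsilon)^2}.\qquad\blacksquare$$

**Proof of Lemma 3.2.** For $j\in\{2,3\}$ and $0<v\le2$, (2.2) gives $E\{R(v+1-R)^{-j}\}\asymp v^{\alpha-j}$. For the lower bound, restrict to $1-R<v/4$. For the upper bound, the expectation is at most $\int_0^\infty j(v+t)^{-j-1}At^\alpha dt$.

Let $\Psi(u)=EQ_m(uR)$. Since $1-uR\asymp(1-u)+(1-R)$ for $u\in[0,1]$, Lemma 3.1 yields

$$\Psi(u)\asymp u\epsilon^2(1-u+\epsilon)^{\alpha-2},\qquad\Psi'(u)\asymp\epsilon^2(1-u+\epsilon)^{\alpha-3}. \tag{B1}$$

Choose $\tau_0$ so that (B1) guarantees $\Psi(1-\epsilon/2)\ge\tau_0\epsilon^\alpha$. Then $u^*$ exists, is unique and is at most $1-\epsilon/2$. Evaluating (B1) at $u^*$ gives $\{1+(1-u^*)/\epsilon\}^{2-\alpha}\le Cu^*$. This proves the other two bounds. ∎

**Proof of Lemma 3.3.** Write $F={}_2F_1$, and $(a)_j$ for the rising factorial. The Jacobi polynomials satisfy (Szegő 1975, (4.21.2) and (4.1.3))

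$$\begin{aligned}P_j^{(a,b)}(1-2r)&=\frac{(a+1)_j}{j!}F(-j,j+a+b+1;a+1;r)\\&=(-1)^j\frac{(b+1)_j}{j!}F(-j,j+a+b+1;b+1;1-r).\end{aligned}\tag{B2}$$

The polynomials $\pi_j(r)=P_j^{(0,\alpha-1)}(1-2r)=F(-j,j+\alpha;1;r)$ are orthogonal for $f_\alpha$. By Szegő (1975, (4.3.3) and Theorem 7.32.1),

$$E\pi_j(U)^2=\frac\alpha{2j+\alpha},\qquad\sup_{[0,1]}|\pi_j|=\binom{j+\alpha-1}{j}\le C(j+1)^{\alpha-1}.$$

Put $a_j(u)=E\pi_j(uU)$, and define

$$q_u=\sum_{j=0}^k\frac{2j+\alpha}\alpha a_j(u)\pi_j,\qquad p_\nu=\sum_{j=0}^k\frac{2j+\alpha}\alpha\Big(\int\pi_j\,d\nu\Big)\pi_j.$$

Orthogonality gives both moment identities. The bound on $\pi_j$ gives the bound on $p_\nu$. Also $a_0\equiv1$ and $a_j(1)=0$ for $j\ge1$, so $q_1\equiv1$.

Since $EU^i=i!/(\alpha+1)_i$, we have $a_j(u)=F(-j,j+\alpha;\alpha+1;u)$. Differentiate, and apply (B2) with degree $j-1$ and $(a,b)=(\alpha+1,0)$:

$$\begin{aligned}a_j'(u)&=-\frac{j(j+\alpha)}{\alpha+1}F(1-j,j+\alpha+1;\alpha+2;u)\\&=(-1)^j\frac{(j+\alpha)\,j!}{(\alpha+1)_j}F(1-j,j+\alpha+1;1;1-u).\end{aligned}$$

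The last prefactor has modulus at most $Cj^{1-\alpha}$. The $i$-th term of the last series has modulus at most $(4j^2|1-u|)^i/(i!)^2$. Hence $|a_j(u)|\le Cj^{1-\alpha}|u-1|$ for $1\le j\le k$ and $|u-1|\le k^{-2}$. It follows that

$$\sup|q_u-1|\le C|u-1|\sum_{j=1}^kj,\qquad E|q_u(U)-1|^2\le C|u-1|^2\sum_{j=1}^kj^{3-2\alpha}.$$

These give the stated bounds, since $\alpha<2$. ∎

In Lemmas B.1–B.5 the model belongs to $\mathcal P_k$ and $3m-2\le k$. The first lemma transfers the marginal tail condition to every input level, down to the scale $\epsilon$.

**Lemma B.1:** *Let $G_{\mathbf x}(t)=P(R>1-t\mid\mathbf X=\mathbf x)$. Then $G_{\mathbf x}(t)\le C(t+\epsilon)^\alpha$ for $t>0$. For a constant $C_1$, also $G_{\mathbf x}(t)\ge c(t\wedge1)^\alpha$ for $t\ge C_1\epsilon$.*

**Proof.** For $1\le j\le m$, (2.3) and (B1) give

$$\int_0^1Q_j'(1-t)G_{\mathbf x}(t)\,dt=E\{Q_j(R)\mid\mathbf X=\mathbf x\}=EQ_j(R)\asymp j^{-2\alpha}. \tag{B3}$$

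For $t\le1/2$, take $j=m\wedge\lfloor t^{-1/2}\rfloor$. Then $t\le j^{-2}\le4(t+\epsilon)$, so $Q_j(1-t)\ge c$. Markov's inequality gives the upper bound. For $t>1/2$ it is trivial.

Next, split the integral in (B3) at $C_1j^{-2}$, where $C_1\ge1$. Lemma 3.1 and the upper bound give

$$cj^{-2\alpha}\le G_{\mathbf x}(C_1j^{-2})+CC_1^{\alpha-2}j^{-2\alpha}.$$

Choose $C_1$ so that the last term is at most half the left side. For $C_1\epsilon\le t\le1$, the choice $j=\lceil(C_1/t)^{1/2}\rceil\le m$ proves the lower bound. For $t>1$ we have $G_{\mathbf x}(t)=1$. ∎

Define $H_{\mathbf x}(z)=E\{\psi(Y,g^*(\mathbf x)+z)\mid\mathbf X=\mathbf x\}$. This function is nonincreasing and vanishes at zero. Put

$$\omega(z)=\begin{cases}z\wedge\epsilon,&z\ge0,\\|z|\vee(\epsilon^{1-\alpha}|z|^\alpha),&z<0.\end{cases}$$

Then $\omega(z)\ge|z|\wedge\epsilon$, with equality for $|z|\le\epsilon$, and $\omega(2z)\le4\omega(z)$.

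**Lemma B.2:** *(i) We have $|H_{\mathbf x}(z)|\le C\epsilon^{\alpha-1}\omega(z)$ for all $z$, and $|H_{\mathbf x}(z)|\ge c\epsilon^{\alpha-1}\omega(z)$ for $|z|\le D$.*

*(ii) For all real $v$ and $0<z\le\epsilon$,*

$$cz-C\omega(v)\le\mp\epsilon^{1-\alpha}H_{\mathbf x}(v\pm z)\le C\{z+\omega(v)\}.$$

**Proof.** (i) Let $z_0=\epsilon/(4A)$. For $|z|\le z_0$, put $u=\rho(\mathbf x)/\{g^*(\mathbf x)+z\}$. Then $|u-u^*|\asymp|z|$ and $|u-u^*|\le\epsilon/3$, so $u<1$. By (2.3), $H_{\mathbf x}(z)=\Psi(u)-\Psi(u^*)$. By (B1) and Lemma 3.2, its modulus is of order $\epsilon^{\alpha-1}|z|$.

For $z>z_0$, monotonicity gives $c\epsilon^\alpha\le-H_{\mathbf x}(z)\le\tau$.

Now let $z<-z_0$, so that $\epsilon^{\alpha-1}\omega(z)\asymp|z|^\alpha$. Since $g^*/\rho\le1+C\epsilon$, Lemma B.1 gives

$$H_{\mathbf x}(z)\ge G_{\mathbf x}(|z|/A-C\epsilon)-\tau\ge c|z|^\alpha$$

when $|z|\le D$ and $|z|/\epsilon$ exceeds a large constant. For smaller $|z|$, use $H_{\mathbf x}(z)\ge H_{\mathbf x}(-z_0)\ge c\epsilon^\alpha$.

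For the upper bound, put $\zeta=A|z|$. The case $\zeta\ge1/2$ is trivial because $H_{\mathbf x}\le1$. Otherwise $g^*+z\ge(1-\zeta)\rho$, and so

$$H_{\mathbf x}(z)\le E[Q_m\{1\wedge(R+2\zeta)\}\mid\mathbf X=\mathbf x]=\int_0^1Q_m'(1-t)G_{\mathbf x}(t+2\zeta)\,dt.$$

By Lemmas 3.1 and B.1, this is at most $C(\epsilon^\alpha+\zeta^\alpha)\le C|z|^\alpha$.

(ii) If $|v|\le z/2$, both bounds follow from (i). Otherwise $\omega(v)\ge z/2$, so it suffices to prove $\omega(v\pm z)\le C\{z+\omega(v)\}$ and apply the upper bound in (i). For $|v|\le2z$ we have $\omega(v\pm z)\le Cz$. For $|v|>2z$, the number $v\pm z$ lies between $0$ and $2v$, so $\omega(v\pm z)\le4\omega(v)$. ∎

In Lemmas B.3–B.5, $(m,\lambda)$ is admissible and $n$ is large. Then $\epsilon/\delta\ge\sqrt K\ge1$. With $b=\epsilon^{\alpha-1}\delta$, the definition of $\delta$ gives

$$nb^2/\epsilon^\alpha\asymp\lambda N,\qquad b\le\epsilon^\alpha,\qquad n\delta^\alpha\ge N/2,\qquad(n/\log n)^{1/(2s+1)}\le N\le n. \tag{B4}$$

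In particular, $\delta\ge\delta^\alpha\ge1/n$.

For a fixed set $B$ and function $g$, let $Z=1_B(\mathbf X)\psi(Y,g(\mathbf X))$. Then $|Z-EZ|\le1$. Since $\psi^2\le\psi+2\tau$, also $EZ^2\le|EZ|+2\tau P(\mathbf X\in B)$. Bernstein's inequality and the arithmetic–geometric mean inequality show that, with probability at least $1-2e^{-y}$,

$$|\mathbb P_iZ-EZ|\le\tfrac12|EZ|+C\big[\{\epsilon^\alpha P(\mathbf X\in B)y/n\}^{1/2}+y/n\big]. \tag{B5}$$

**Lemma B.3:** *With probability at least $1-e^{-N}$, $\int\omega(\tilde g-g^*)\,d\mathbf x\le C\delta$.*

**Proof.** Apply (B5) with $y=CN$ to all $(g,B)\in\mathcal G_\delta\times\mathcal B$. By (B4), with the stated probability, $|\mathbb P_1Z-EZ|\le|EZ|/2+Cb$ for all these pairs.

Write $H_g(\mathbf x)=H_{\mathbf x}\{g(\mathbf x)-g^*(\mathbf x)\}$, and choose $g^0\in\mathcal G_\delta$ within $\delta$ of $g^*$. Then $|H_{g^0}|\le Cb$. The criterion of Step 1 is therefore at most $Cb$ at $g^0$, and hence at $\tilde g$. It follows that $|\int_BH_{\tilde g}\,dP_{\mathbf X}|\le Cb$ for every $B\in\mathcal B$.

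The difference $H_{\tilde g}-H_{g^0}$ is nonpositive on $\{\tilde g>g^0\}$ and nonnegative on its complement. Both sets belong to $\mathcal B$, so $\int|H_{\tilde g}|\,dP_{\mathbf X}\le Cb$. Lemma B.2(i) and (A1) complete the proof. ∎

**Lemma B.4:** *If $K$ is large enough, then for every product $\mathbf J$ of $d$ cells and all $t\ge C$,*

$$P\Big(\sup_{\mathbf J}|\hat g-g^*|>t\delta\Big)\le Ce^{-c\lambda t^2}+Cn^{-d-4}. \tag{B6}$$

**Proof.** No constant below depends on $K$. Condition on a first subsample for which the conclusion of Lemma B.3 holds, and put $\Delta=\tilde g-g^*$. For $\mathbf z\in[0,1]^d$, let $V_l(\mathbf x)$ be $\Delta(\mathbf x)$ with $x_l$ replaced by $z_l$. Averaging over $\mathbf z$ shows that some $\mathbf z$ satisfies

$$\omega\{\Delta(\mathbf z)\}+\sum_l\int\omega(V_l)\,d\mathbf x\le C\delta.$$

Fix this $\mathbf z$. For large $K$ we have $C\delta<\epsilon$, and hence $|\Delta(\mathbf z)|\le C\delta$. By additivity, $h_l=V_l-\Delta$ depends on $x_l$ only, and

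$$\tilde g+h_l=g^*+V_l,\qquad\tilde g+\sum_lh_l=g^*+\Delta(\mathbf z). \tag{B7}$$

The function $h_l$ and its first $s$ derivatives are bounded by $2D$.

Fix $l$ and a cell $J$. By Taylor's theorem, some candidate $h^0$ in Step 2 is within $(2D+1)\delta$ of $h_l$ on $J$. Define the nonincreasing functions

$$\Gamma_i(v)=\mathbb P_2\big[1(X_l\in I_i)\,\psi\{Y,g^*(\mathbf X)+V_l(\mathbf X)+v\}\big],\qquad i\le s.$$

Because $V_l$ does not depend on $x_l$, (A1) gives $E[1(X_l\in I_i)\omega\{V_l(\mathbf X)\}]\le C\delta/N$. Lemma B.2(ii) then yields $\mp E\Gamma_i(\pm t\delta)\asymp tb/N$ for $t_0\le t\le\epsilon/\delta$, where $t_0$ is a large constant.

Apply (B5) with $y=\eta\lambda t^2$. By (B4) and $tb\le\epsilon^\alpha$, the bracket in (B5) is at most $C(\sqrt\eta+\eta)tb/N$. Taking $\eta$ small, we find constants $c_2<C_2$ such that, with probability at least $1-Ce^{-c\lambda t^2}$,

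$$c_2tb/N\le\mp\Gamma_i(\pm t\delta)\le C_2tb/N\quad\text{for all }i\le s\text{ and both signs}. \tag{B8}$$

Let $\theta=c_2/(2C_2)$, and take $t\le\epsilon/\delta$ with $\theta t\ge t_0\vee(2D+1)$. Suppose that (B8) holds at both $t$ and $\theta t$. By (B7) and monotonicity, the criterion (3.1) is at most $c_2tb/(2N)$ at $h^0$, and hence at $\hat h_l$. So $\hat h_l-h_l$ can neither exceed $t\delta$ throughout $I_i$ nor stay below $-t\delta$ throughout $I_i$. By continuity, each $I_i$ contains a point where $|\hat h_l-h_l|\le t\delta$.

These $s$ points are at least $|J|/(2s-1)$ apart. Lagrange interpolation of the polynomial $\hat h_l-h^0$ at them gives $\sup_J|\hat h_l-h_l|\le Ct\delta$. Sum over $l$ and use (B7). Since truncation cannot increase the error,

$$P\Big(\sup_{\mathbf J}|\hat g-g^*|>Ct\delta\Big)\le Ce^{-c\lambda t^2}+e^{-N},\qquad C\le t\le\epsilon/\delta.$$

This range is nonempty for large $K$. For larger $t$, use the bound at $t=\epsilon/\delta$, where $e^{-c\lambda t^2}\le n^{-cK}$. Choosing $cK\ge d+4$ and rescaling $t$ proves (B6). ∎

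**Lemma B.5:** *For $t\ge C$, $P(|\hat u-u^*|>t\delta)\le Ce^{-c\lambda t^2}+Cn^{-3}$.*

**Proof.** In the third subsample, let $W_i=Y_i/\hat g(\mathbf X_i)$. Then $|W_i-u^*R_i|\le A|\hat g-g^*|(\mathbf X_i)$, and $\hat g$ is independent of $(\mathbf X_i,R_i)$. The event $W_i>u^*+t\delta$ forces $A|\hat g-g^*|(\mathbf X_i)>t\delta+u^*(1-R_i)$. Conditioning on $(\mathbf X_i,R_i)$ and using (B6), we get

$$P(W_i>u^*+t\delta)\le Ce^{-c\lambda t^2}Ee^{-c(1-R)^2/\delta^2}+Cn^{-d-4}.$$

By (2.2), the expectation is at most $C\delta^\alpha$. If $\hat u>u^*+t\delta$, at least $M\ge n'\delta^\alpha$ of these events occur. Markov's inequality bounds the upper tail.

For the lower tail, let $\mathcal S=\{i:R_i>1-4A\delta\}$. Then $4n'\delta^\alpha\le E|\mathcal S|\le Cn'\delta^\alpha$. Chernoff's bound and (B4) give $P(|\mathcal S|<2M)\le e^{-cN}$. If $|\mathcal S|\ge2M$ and $\hat u<u^*-(4A+t)\delta$, then at least $M$ indices in $\mathcal S$ satisfy $A|\hat g-g^*|(\mathbf X_i)>t\delta$. By (B6), the expected number of such indices is at most $CM(e^{-c\lambda t^2}+n^{-d-4})$. Markov's inequality applies again. ∎

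**Construction for the lower bounds.** Let $\mathbf X$ be uniform, and put

$$\rho^\circ(\mathbf x)=1+d^{-1}\sum_l(x_l-x_l^2/4)\in[1,7/4].$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[1/6,5/6]$ and equals one on $[1/4,3/4]$. In each lower bound we choose a new integer $N$ and set

$$\delta=\beta N^{-s},\qquad\phi_j(\mathbf x)=\phi(Nx_1-j+1),\quad j=1,\dots,N,$$

where $\beta>0$ is a sufficiently small constant. Call $\{j-1\le Nx_1<j\}$ the $j$-th *slab*. Its subset $\{1/4\le Nx_1-j+1\le3/4\}$ is the $j$-th *plateau*.

For $|\xi_j|\le2$, the function $\delta\sum_j\xi_j\phi_j$ and its first $s$ derivatives are bounded by $C\beta\le1/(4d)$. Hence $\kappa(\rho^\circ+\delta\sum_j\xi_j\phi_j)\in\mathcal F$ for $1/2\le\kappa\le2$. All frontiers below have this form. They even satisfy $\rho_l'\ge1/(8d)$ and $\rho_l''\le-1/(8d)$.

We use two testing bounds (Tsybakov 2009, Theorems 2.2 and 2.5). Suppose that the parameters of some models are pairwise at least $2\eta$ apart, and that one of the following holds:

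- (T1) There are two models, and $\mathrm{KL}(P_1^n,P_0^n)\le1$.
- (T2) There are models $P_0,\dots,P_N$ with $N\ge2$, and $\mathrm{KL}(P_j^n,P_0^n)\le(\log N)/10$ for all $j$.

Then every estimator errs by at least $\eta$, with probability at least an absolute constant, under one of the models. We also use $\mathrm{KL}\le\chi^2$.

**Proof of Theorem 3.1**

*Upper bound.* Let $\lambda=\log n$. Apply (B6) to all $N^d\le n^d$ products of cells, and use Lemma B.5, with $t$ a large constant. For admissible $m$ with $3m-2\le k$, this gives a constant $C_0$ such that

$$P\big(\|\hat\rho_{m,\log n}-\rho\|_\infty>C_0\delta_{m,\log n}\big)\le Cn^{-3}. \tag{B9}$$

Direct calculation gives

$$m^2\delta_{m,\log n}=(m/k_n)^{(2\alpha s+2)/(2s+1)}. \tag{B10}$$

So all $m\le m_n$ are admissible, and $m_n\asymp k_n$. Put $m_*=m_n\wedge\lfloor(k+2)/3\rfloor\asymp k\wedge k_n$.

With probability at least $1-Cn^{-2}$, none of the events in (B9) with $m\le m_*$ occurs. The net point nearest to $\rho$ then satisfies (3.2) with $m=m_*$. Hence so does $\hat\rho$, and

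$$\|\hat\rho-\rho\|_\infty\le(2C_0+1)\delta_{m_*,\log n}\le Cr_{n,k}.$$

On the remaining event the error is at most $A$.

*Lower bound for $k\le k_n$.* Take $N=\lceil r_{n,k}^{-1/s}\rceil$, so that $\log N\ge c\log n$. By (B10), $k^2\delta\le\beta$. Under $P_0$, let $Y=\rho^\circ(\mathbf X)U$ with $U$ independent of $\mathbf X$.

Under $P_j$, the frontier is $\rho^j=\rho^\circ+\delta\phi_j$, and $Z=Y/\rho^\circ(\mathbf X)$ has conditional density $f_\alpha q_{u(\mathbf x)}$, where $u=\rho^j/\rho^\circ\in[1,1+\delta]$. By Lemma 3.3, $|q_u-1|\le1/4$ and this is a probability density.

The efficiency is $R=Z/u(\mathbf X)\le Z$. Its first $k$ conditional moments are those of $U$. We have $P(R>1-t)\le5t^\alpha/4$. Outside the $j$-th slab $R$ is distributed as $U$, so $P(R>1-t)\ge t^\alpha/2$. Thus $P_j\in\mathcal P_k$.

The frontiers are pairwise $\delta\asymp r_{n,k}$ apart. Lemma 3.3 gives

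$$\mathrm{KL}(P_j^n,P_0^n)\le CnN^{-1}k^{4-2\alpha}\delta^2\le C\beta^2\log n.$$

For small $\beta$, (T2) applies.

*Lower bound for $k>k_n$.* This is the standard boundary argument. Keep $P_0$ and $N=\lceil r_{n,k}^{-1/s}\rceil$. Under $P_j$, let $Y=(\rho^\circ-\delta\phi_j)(\mathbf X)U$. These models belong to $\mathcal P_\infty$. For $0\le\theta\le1/2$, the divergence of the law of $(1-\theta)U$ from that of $U$ is

$$-\log(1-\theta)-(\alpha-1)E\log(1+W),\qquad W=\theta U/(1-U).$$

For $\alpha=1$ this is at most $2\theta$. For $\alpha>1$ we have $(\alpha-1)EW=\theta$, so it is at most

$$\theta^2+E(W\wedge W^2)\le\theta^2+\int_0^1\Big(\frac\theta t\wedge\frac{\theta^2}{t^2}\Big)\alpha t^{\alpha-1}dt\le C\theta^\alpha.$$

Hence $\mathrm{KL}(P_j^n,P_0^n)\le CnN^{-1}\delta^\alpha\le C\beta^\alpha\log n$, and (T2) applies. ∎

**Proof of Theorem 3.2**

*Upper bound.* The chosen $m$ satisfies $3m-2\le k$, $m\le k_n'$ and $\delta_{m,1}\asymp w_{n,k}$. The quantity $m^2\delta_{m,1}$ increases with $m$, and $s(2-\alpha)\ge2/\alpha$. Therefore

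$$m^2\delta_{m,1}\le(k_n')^2n^{-1/2}\le n^{(\alpha-2)/4},$$

so $(m,1)$ is admissible for large $n$. Both $\hat u$ and $\hat g$ are bounded. Integrating the tails in Lemmas B.4 and B.5 gives

$$E\big|\mathbb P_3(\hat\rho_{m,1}-\rho)\big|\le D\,E|\hat u-u^*|+\sup_{\mathbf x}E|\hat g(\mathbf x)-g^*(\mathbf x)|\le C\delta_{m,1}.$$

By (2.3), $\mu_R=EY/E\rho(\mathbf X)$. The averages $\mathbb P_3Y$ and $\mathbb P_3\rho(\mathbf X)$ have mean absolute error at most $Cn^{-1/2}$. The denominators of $\hat\mu_m$ and $\mu_R$ are at least $A^{-1}$, and the bound follows.

*The lower bound $n^{-1/2}$.* Take the frontier $\rho^\circ$, and an independent efficiency with density $f_\alpha$ or $f_\alpha(1+\beta n^{-1/2}\pi_1)$, where $\pi_1(r)=1-(1+\alpha)r$. Both models belong to $\mathcal P_\infty^b$. Their mean efficiencies differ by a constant multiple of $n^{-1/2}$, and (T1) applies. This settles $k>k_n'$.

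*Lower bound for $k\le k_n'$.* Take $N=\lceil w_{n,k}^{-1/s}\rceil$. The inequality $k\le k_n'$ implies $N\ge k^{4-2\alpha}$. Therefore

$$k^{2\alpha}N\delta^\alpha=\beta^\alpha k^{2\alpha}N^{1-\alpha s}\le\beta^\alpha k^{4-2s\alpha(2-\alpha)}\le\beta^\alpha, \tag{B11}$$

and in particular $k^2\delta\le\beta$. Define

$$\rho^0=\rho^\circ,\qquad\rho^1=(1+\delta)(\rho^\circ-2\delta\phi_1),\qquad\underline\rho=\rho^0\wedge\rho^1,$$

$$u_0=\rho^0/\underline\rho,\qquad u_1=\rho^1/\{(1+\delta)\underline\rho\}.$$

Then $|u_i-1|\le C\delta$. Outside the first slab, $\underline\rho=\rho^0$ and $u_0=u_1=1$. On the first plateau, $\underline\rho=\rho^1$ because $\rho^\circ\le2$.

On that plateau, let $\nu_{\mathbf x}$ be $2N\delta^\alpha$ times the law of $1-\delta(1-U)$. Elsewhere let $\nu_{\mathbf x}=0$. Under $P_i$ the frontier is $\rho^i$, and $Z=Y/\underline\rho(\mathbf X)$ has conditional law

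$$\nu_{\mathbf x}(dz)+\{q_{u_i(\mathbf x)}(z)-p_{\nu_{\mathbf x}}(z)\}f_\alpha(z)\,dz. \tag{B12}$$

By Lemma 3.3 and (B11), the factor in braces lies in $[1/2,3/2]$. The $j$-th moment of (B12) is $u_i(\mathbf x)^jEU^j$ for $0\le j\le k$. In particular, (B12) is a probability law.

The efficiency is $R=Z/u_0$ under $P_0$, and $R=Z/\{(1+\delta)u_1\}$ under $P_1$. Its $j$-th conditional moment is $EU^j$ and $(1+\delta)^{-j}EU^j$, respectively. So (2.3) holds, and the two mean efficiencies differ by at least $c\delta$.

We next check (2.2). The plateau has probability $1/(2N)$, so $\nu_{\mathbf x}$ contributes $(t\wedge\delta)^\alpha$ to $P(Z>1-t)$. In both models $R\le Z$, whence $P(R>1-t)\le5t^\alpha/2$. Under $P_0$, the inputs outside the first slab give $P(R>1-t)\ge t^\alpha/2$. Under $P_1$, we have $R=Z$ on the plateau, and $R$ is distributed as $U/(1+\delta)$ outside the slab. Hence

$$P_1(R>1-t)\ge(t\wedge\delta)^\alpha+\tfrac12(t-\delta)_+^\alpha\ge t^\alpha/4.$$

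Both models therefore belong to $\mathcal P_k$.

The two laws (B12) differ by $(q_{u_1}-q_{u_0})f_\alpha$, which vanishes outside the first slab. Each has density at least $f_\alpha/2$. By Lemma 3.3,

$$\mathrm{KL}(P_1^n,P_0^n)\le CnN^{-1}k^{4-2\alpha}\delta^2\le C\beta^2.$$

Since $\delta\asymp w_{n,k}$, (T1) completes the proof. ∎

**Proof of Theorem 4.1**

The upper bound follows from Theorem 3.1 and $\mu_R=EY/E\rho(\mathbf X)$. The lower bound $n^{-1/2}$ was proved above within $\mathcal P_\infty^b$. For the remaining term we use moment-matching priors. This device goes back to Lepski et al. (1999), and Carpentier et al. (2021) use it for a one-sided problem.

*Priors.* Let $L=\lceil3\log_2n\rceil$ and $\gamma=1/(4L^2)$. By the extremal property of Chebyshev polynomials, every polynomial $h$ of degree at most $L$ with $\sup_{[\gamma,1]}|h|\le1$ satisfies

$$|h(0)|\le T_L\Big(\frac{1+\gamma}{1-\gamma}\Big)=\cosh\Big(2L\,\mathrm{artanh}\frac1{2L}\Big)\le\frac53.$$

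The Hahn–Banach and Riesz theorems give a signed measure $\sigma=\sigma_+-\sigma_-$ on $[\gamma,1]$, of total variation at most $5/3$, with $\int h\,d\sigma=h(0)$ for all polynomials of degree at most $L$. Since $\sigma$ has total mass one, $\|\sigma_+\|=1+\|\sigma_-\|\le4/3$.

Let $\Lambda_1$ be $\sigma_+$ normalized. Let $\Lambda_0$ be the normalized sum of $\sigma_-$ and a unit mass at zero. These probability measures share their first $L$ moments, and $\Lambda_0(\{0\})\ge3/4$.

*Models.* Take $N=\lceil r_{n,k}^{-1/s}\rceil$, so that $k^2\delta\le\beta$. Put

$$g_\xi=\rho^\circ+\delta\sum_j\xi_j\phi_j,\qquad\kappa=1+\gamma\delta/2,\qquad\underline\rho=\rho^\circ\wedge(g_{(\gamma,\dots,\gamma)}/\kappa).$$

Given $\xi$, let $Z=Y/\underline\rho(\mathbf X)$ have conditional density $f_\alpha q_{u(\mathbf x)}$, where $u=g_\xi/\underline\rho$. Again $|q_u-1|\le1/4$.

Under hypothesis $i\in\{0,1\}$, the $\xi_j$ are i.i.d. from $\Lambda_i$, and the frontier is $g_\xi/\kappa^i$. This frontier lies between $\underline\rho$ and $(1+C\delta)\underline\rho$. So $R=\kappa^iZ/u\le Z$ has conditional density at most 3 and satisfies the upper bound in (2.2). Its $j$-th conditional moment is $\kappa^{ij}EU^j$ for $j\le k$. The two mean efficiencies differ by $(\kappa-1)EU\asymp r_{n,k}/\log^2n$.

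Under hypothesis 1, $R=Z$ wherever all $\phi_j$ vanish. This set has probability at least $1/3$, so $P(R>1-t)\ge t^\alpha/4$. Under hypothesis 0, $R$ is distributed as $U$ on every plateau with $\xi_j=0$, because $\underline\rho=\rho^\circ=g_\xi$ there. With prior probability $1-O(1/N)$, at least half of the $\xi_j$ vanish, and again $P(R>1-t)\ge t^\alpha/4$. Both priors thus give mass $1-O(1/N)$ to $\mathcal P_k^b$.

*Distance between the mixtures.* Since $N\le2n^{1/3}$, every slab contains at most $2n/N$ inputs with probability at least $1-1/n$. Condition on such inputs. Each mixture is then a product over slabs.

In slab $j$, the density of the $Z_i$ relative to the product of the $f_\alpha$ is $\ell(\xi_j)=\prod_iq_{u(\mathbf X_i)}(Z_i)$. This is a polynomial $\sum_a\ell_a\xi_j^a$ whose coefficients lie in $L_2$ of that product law. For complex $\xi_j$ with $|\xi_j|=2$, we have $|u-1|\le C\delta\le k^{-2}$. Since $Eq_u(U)=1$, we have $E|q_u(U)|^2=1+E|q_u(U)-1|^2$. Lemma 3.3 now gives

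$$\|\ell(\xi_j)\|_2^2\le\exp(CnN^{-1}k^{4-2\alpha}\delta^2)\le\exp(C\beta^2\log n)\le n^2.$$

By Cauchy's formula, $\|\ell_a\|_2\le2^{-a}n$. The moments of $\Lambda_0$ and $\Lambda_1$ lie in $[0,1]$ and agree up to order $L$. The two mixtures in one slab are therefore within $L_1$ distance $\sum_{a>L}2^{-a}n\le n^{-2}$.

Summing over slabs and removing the conditioning, the mixtures of the whole sample are within $2/n$ in total variation. Every test between them has error probabilities that sum to at least $1-2/n$. Consequently, under some model in $\mathcal P_k^b$, any estimator errs by at least half the difference of the mean efficiencies with probability at least $1/2-O(1/N)$. ∎
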